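# Ignorance as a Resource: Hiding the Size of a Ring from Rational Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

A rational agent that does not know $n$, the size of the network, may cheat by pretending to be many agents. Previous work treats uncertainty about $n$ as the source of this threat. We show that the same uncertainty can serve as a secret key against it.

We study Knowledge Sharing with a fixed number $k\ge2$ of outputs in a synchronous oriented ring, with random ids, unlimited computation and a single cheater. Among priors on $n$ with mean at most $\mu$ that admit an equilibrium, the largest possible ring size is
$$\mu\log_k\mu\pm O(\mu\log\log\mu).$$
The equilibrium comes from an algorithm that verifies the size of the ring while hiding part of it from the cheater. The logarithmic factor is lost if the support of the prior has no gaps, or if the algorithm begins by circulating ids, as is customarily assumed. If the support is infinite, however sparse, then against every correct algorithm a cheater obtains its preferred output with probability arbitrarily close to 1.

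## 1 Introduction

An agent in a ring can present itself as a long path of agents. Its neighbors see nothing unusual, so the others can catch it only if the ring now has a size that they consider impossible. Afek, Mansour, Rafaeli and Sulamy [4] formalize this with a prior $\sigma$ on $n$. They show that Knowledge Sharing has no equilibrium in 2-connected graphs when every large size is possible. For rings, they give equilibria for uniform and geometric priors on an interval $[\alpha,\beta]$. In all these equilibria, the largest size $\beta$ is less than twice the expected size.

The cheater, however, does not know $n$ either. Consider a service that usually runs on a million and some machines, and occasionally on exactly ten million. A cheater would like to pose as the missing machines and control the output. To do so it must make the total exactly ten million, so it needs the exact value of $n$. Existing algorithms hand it this value, since they begin by counting the agents. This suggests our question: *can the cheater's own ignorance of $n$ protect the network, and how large a ring can it protect?*

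We show that it can. For a uniform window of likely sizes, each base-$k$ digit of $n$ that the cheater does not know protects about $n$ further positions in the ring. Table 1 lists the results.

| Prior on $n$ | Result | Reference |
|---|---|---|
| Uniform or geometric on an interval | Equilibria, all with $\beta<2\mu$ | [4] |
| Any infinite support | The cheater's utility is arbitrarily close to 1 | Theorem 4.3 |
| Support is an interval | Equilibrium requires $\beta<4\mu$ | Theorem 4.4 |
| Any, if the algorithm begins with Wake-Up | Equilibrium requires $\beta<24\mu$ | Theorem 4.4 |
| Any, with $k$ fixed | The largest $\beta$ with an equilibrium is $\mu\log_k\mu\pm O(\mu\log\log\mu)$ | Theorem 5.1 |
| $k^h$ equally likely sizes starting at a large $\alpha$, and one rare size $\beta\ge2\alpha$ (fixed $h\ge3$) | The threshold for $\beta/\alpha$ lies between $h-o(1)$ and $h+O(\log h)$ | Theorem 5.2 |
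| Min-entropy $H$ on $[\alpha,2\alpha-3]$, and $\tau$ rare larger sizes | Equilibrium when $\beta\le c\,\alpha H/\log(k\tau\log\alpha)$, for an absolute constant $c>0$ | Theorem 5.3 |

*Table 1: Knowledge Sharing with $k$ outputs in an oriented ring. Here $\mu$ is the mean of the prior and $\beta$ is the largest possible size.*

The algorithm places $h$ *checkers* around the ring, at roughly equal distances. In turn, checker $j$ sends a masked counter around the ring to measure its size modulo $k^j$. If the ring has at most about $hn$ members, some checker is honest. Before the turn of the first honest checker $j$, the cheater's own checkers have told it only $n\bmod k^{j-1}$, so it must guess one more digit. The difficulty is to place the checkers without revealing $n$. Even the time a message takes to cross the honest agents would give it away.

For the upper bound, we connect independent copies of the honest agents into one ring. Their total size hits its most likely value with inverse-polynomial probability, whereas an equilibrium makes it exponentially unlikely that all copies output a given value.

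### 1.1 Related Work

Abraham, Dolev and Halpern [1] introduced leader election protocols for networks of rational agents. Afek et al. [3] introduced the Wake-Up and Knowledge Sharing building blocks. Our outer algorithm uses the idea from these works that agents who forward values around a synchronous ring commit before they learn.

The closest work is [4] and its earlier version [5], which study duplication, also known as a Sybil attack [11]. Bank, Sulamy and Waserman [7] deter duplication through the risk that a fake id collides with a real one. They assume a uniform prior on an interval. All three papers assume that a Wake-Up phase may be placed at the start of any algorithm. Theorems 4.4 and 5.1 show that for priors with gaps this loses generality.

Hiding a network from its members is the subject of topology-hiding computation, both under cryptographic assumptions [14] and without them [6]. Here hiding is partial and temporary, and the hidden quantity must be verified against an active cheater. Holding messages to conceal their timing goes back to Chaum [10], and summing around a ring under a random mask is folklore.

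Lemma 4.1 is the standard parallel repetition property of interactive proofs [12, Appendix C]. Multiplying cheating probabilities follows Kitaev's bound for coin flipping and its multiparty form [2]. We apply this method to groups of agents whose size is random and hidden.

## 2 Model

We follow [4]. The network is a synchronous ring of $n\ge3$ agents with private links and unlimited computational power. The agents start together and run the same algorithm. Messages of a round are sent simultaneously, so they depend only on earlier rounds. As in the Knowledge Sharing algorithm of [4], the ring has a global orientation.

Each agent has an id, an input, a preferred output and private coins. These are independent and identically distributed across agents. Inputs are uniform over a finite set. Ids are uniform in $[0,1]$, which formalizes the assumption of [4] that collisions can be ignored. Logarithms are in base 2 unless stated otherwise.

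### 2.1 Priors on $n$

All agents know a distribution $\sigma$ from which $n$ is drawn. We write $S$ for its support and $\beta=\sup S$. Intervals are intervals of integers.

### 2.2 Knowledge Sharing

A function $q$ is given for every number of inputs, which are listed in order of id. Its range has $k\ge2$ elements. It has the *Full Knowledge* property: if one input is uniform and the rest are fixed, the value of $q$ is uniform. An example is the sum modulo $k$.

An algorithm is *correct* for $\sigma$ if, in a ring of any size in $S$ where all agents follow it, they all output $q$ of their inputs with probability 1.

### 2.3 Equilibrium

A cheater that prefers $p$ has utility 1 if all agents output $p$, and 0 otherwise. In particular it gets 0 if some agent outputs $\bot$ or never halts. It may use any strategy, and may decide during the execution how many agents to impersonate. The other $n-1$ agents are *honest*. Let $U_p$ be the supremum of its expected utility when $n\sim\sigma$. Following a correct algorithm yields $1/k$.

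**Definition 2.1 (Equilibrium).** An algorithm is an *equilibrium* for $\sigma$ if it is correct for $\sigma$ and $U_p\le1/k$ for every $p$.

A strategy may follow the algorithm and leave it only at chosen histories. The definition therefore also excludes profitable deviations in the middle of an execution, up to events of probability zero.

## 3 Algorithms

In this section $\alpha\ge3$ and $S\subseteq A\cup T$. The set $A=[\alpha,2\alpha-3]$ is the *bulk*, and $\sigma(A)>0$. The set $T\subseteq S$ of *outliers* is finite and nonempty, and its elements are at least $2\alpha-2$. Thus $\beta=\max T$. Let $\sigma_0$ be $\sigma$ conditioned on $A$.

The parameters are integers $K\ge2$ and $w,h\ge1$, and moduli $M_1,\dots,M_h$. We require
$$\alpha-1\ge K^5w,\qquad \beta\le h\left(1-\tfrac1K\right)(\alpha-1). \tag{1}$$
Set $\lambda=1/(K^3w)$, $\ell=Kw$ and $D=\beta/h$.

Split $A$ into *blocks* of $w$ consecutive sizes, starting at $\alpha$. The last block may be shorter.

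**Definition 3.1 (Guessing Probability).** Let $n\sim\sigma_0$ be conditioned on a block $B$. Denote by $g_j(B)$ the best probability of naming $n\bmod M_j$, given $n\bmod M_1,\dots,n\bmod M_{j-1}$. The *guessing probability* is
$$g=\sum_B\sigma_0(B)\max_j g_j(B).$$

For example, if $M_j=k^j$, $w=k^h$ and $\sigma_0$ is uniform on one full block, then $g=1/k$.

### 3.1 Testing the Size Without Revealing It

Each agent privately becomes a *beacon* with probability $\lambda$. Time is divided into *epochs* of $\beta$ rounds, and all messages travel clockwise.

A beacon sends only in the first round of an epoch. It keeps the first message that reaches it during an epoch, and acts on it in the next one. Other agents forward each message in the following round. Messages still in transit at the end of an epoch are dropped, and malformed messages are ignored. An epoch is therefore one round of the ring of beacons, regardless of the distances between them.

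A beacon may raise a private *flag*. Raising it does not change what the beacon sends.

**Algorithm 1: Size-Test (for a beacon $u$)**

1. *Gaps (one epoch).* Send a counter with value 0. Every non-beacon increments it. Let $\gamma_u$ be the counter received. If no nonnegative integer arrives, raise the flag and set $\gamma_u=0$.
2. *Origin ($\beta$ epochs).* Draw a rank uniformly from $[0,1]$. In each epoch, send the smallest rank seen so far. A beacon that never sees a rank below its own is an *origin*.
3. *Positions ($\beta$ epochs).* An origin becomes a checker of stage 1 and sends the position 0. Any other beacon takes the first position $\pi'$ it receives and sends
$$\pi=\pi'+\ell\lfloor\gamma_u/\ell\rfloor .$$
It becomes a checker of each stage $j\in[2,h]$ with $\pi'<(j-1)D\le\pi$. It raises the flag if no position arrives, or if $\pi'<0$ or $\pi\ge\beta$.
4. *Stages $j=1,\dots,h$ ($\beta$ epochs each, arithmetic modulo $M_j$).*
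   - A checker of stage $j$ sends a fresh uniform value $\rho$ in the first epoch and forwards nothing. Let $v$ be the first value it receives. It raises the flag unless $v$ exists and $v+\gamma_u+1-\rho$ is congruent to an element of $T$.
   - Any other beacon adds $\gamma_u+1$ to the first value it receives and sends the result.

**Lemma 3.2.** If all agents follow Size-Test in a ring of size $N\in T$, then with probability 1 no flag is raised.

*Proof.* If there are no beacons, there are no flags. Otherwise there is a unique origin. Starting from it, the positions are nondecreasing and smaller than $N\le\beta$. So each stage has at most one checker. Its value returns within $\beta$ epochs, and it computes $\sum_u(\gamma_u+1)=N$ modulo $M_j$. ∎

**Lemma 3.3.** Let $n\sim\sigma_0$, and let the cheater have no other information about $n$. Whatever it does, the probability that no honest agent raises a flag is at most $|T|\,g+5/K$.

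*Proof.* Call this event *passing*. We condition on the block $B$ of $n$ and prove the bound $|T|\max_jg_j(B)+5/K$.

The honest agents form a path of $b=n-1$ agents. Let $u_1,\dots,u_r$ be its beacons in clockwise order, and write $\gamma_i=\gamma_{u_i}$. For $i\ge2$, $\gamma_i$ is the number of agents between $u_{i-1}$ and $u_i$. Let $e$ and $e'$ be the numbers of honest agents before $u_1$ and after $u_r$, with $e=e'=b$ if $r=0$. The *profile* of the path is
$$Z=\big(r,\ e,\ e',\ \lfloor\gamma_2/\ell\rfloor,\dots,\lfloor\gamma_r/\ell\rfloor\big).$$
Its *span* is $\ell\sum_{i\ge2}\lfloor\gamma_i/\ell\rfloor$. A profile is *good* if its span is at least $D$, which implies $r\ge2$.

Let $F(n,z)$ be the probability of passing given $n$ and $Z=z$. Set it to 0 if this pair is impossible. We use two claims.

**Claim 1.** There is a coupling with a profile $Z_0$, independent of $n$, such that with probability at least $1-5/K$, $Z_0$ is good and $Z=Z_0$.

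**Claim 2.** For every good profile $z$, $\ \mathbb E_n[F(n,z)]\le|T|\max_jg_j(B)$.

Together they give
$$\Pr[\text{pass}]=\mathbb E[F(n,Z)]\le\mathbb E\big[F(n,Z_0)\mathbf 1_{Z_0\text{ good}}\big]+\frac5K\le|T|\max_jg_j(B)+\frac5K .$$
It remains to prove the claims.

*Proof of Claim 1.* Let $b_0=\min B-1$, so $b_0\ge\alpha-1\ge K^5w$. Take an infinite sequence of agents, each independently a beacon with probability $\lambda$. Let $Z_0$ be the profile of the first $b_0$ of them.

Since $\gamma_i+1\le\ell\lfloor\gamma_i/\ell\rfloor+\ell$, the difference between $b_0$ and the span of $Z_0$ is at most $e+e'+\ell r$. The expectation of this quantity is at most
$$2/\lambda+\ell\lambda b_0\le3b_0/K^2 .$$
By Markov's inequality, the span is at least $(1-1/K)b_0$ except with probability $3/K$. By (1), such a profile is good.

Let $s=b-b_0<w$. Insert $s$ fresh independent agents immediately after the first beacon of the sequence. The new sequence has the same distribution as the old one, so its first $b$ agents can serve as the honest path.

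Let $\gamma$ be the number of agents between the first two beacons of the old sequence. If $Z_0$ is good, then $Z=Z_0$ unless an inserted agent is a beacon or $\gamma\bmod\ell\ge\ell-s$. The first event has probability at most $w\lambda\le1/K$. The distribution of $\gamma$ is geometric, so the probabilities of its residues $0,\dots,\ell-1$ are decreasing. Hence the second event has probability at most $s/\ell\le1/K$. ∎

*Proof of Claim 2.* Fix $z$, the cheater's coins and the ranks of $u_1,\dots,u_r$. These determine all of Steps 1–3 that is visible to the cheater. They also determine $\gamma_1$ and the positions, roles and flags of the honest beacons. Indeed, delivery times to and from the cheater depend only on $e$ and $e'$. The exact values $\gamma_2,\dots,\gamma_r$ affect neither the epoch in which a message arrives nor, beyond their rounded values, any later message of these steps.

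Assume that no honest flag has been raised in these steps. Then some honest beacon is a checker. This is immediate if one of them is an origin. Otherwise their positions satisfy $0\le\pi_1\le\dots\le\pi_r<hD$ and $\pi_r-\pi_1\ge D$. Some multiple $(j-1)D$ with $2\le j\le h$ therefore lies in an interval $(\pi_{i-1},\pi_i]$.

Let $j$ be the first stage with an honest checker. It does not depend on $n$. Put
$$G=\sum_{i=2}^r(\gamma_i+1)=n-2-e-e'.$$
In each stage $j'<j$, the honest path only adds $\gamma_1+1+G$ modulo $M_{j'}$ to one value, with timing determined by $z$. So the cheater's view at the start of stage $j$ is a function of $n\bmod M_1,\dots,n\bmod M_{j-1}$. There are two cases.

- *Stage $j$ has at least two honest checkers.* The second one in clockwise order receives, if anything, a value that originated at the first. This value is independent of its own $\rho$. It accepts with probability at most $|T|/M_j\le|T|\,g_j(B)$.

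- *Stage $j$ has one honest checker, $u_i$.* The only value that can reach the cheater in this stage is
$$\rho'=\rho+\sum_{i'>i}(\gamma_{i'}+1)\pmod{M_j}.$$
It is uniform and independent of $n$ and the gaps, and its timing is fixed. Fix $\rho'$ as well. To pass, the cheater must deliver some value to $u_1$. Let $v$ be the first one. The checker then tests the residue
$$v+\gamma_1+1+G-\rho'=n+c\pmod{M_j},$$
where $c$ is a function of $n\bmod M_1,\dots,n\bmod M_{j-1}$. Passing requires $n\equiv t-c$ for some $t\in T$. This amounts to $|T|$ guesses of $n\bmod M_j$, each correct with probability at most $g_j(B)$.

Averaging over the fixed values proves Claim 2, and with it the lemma. ∎

### 3.2 Knowledge Sharing in a Ring

Size-Test alone does not suffice. A cheater could try the test and, if it expects to have failed, fall back to being a single agent. We force it to choose first, while it still knows nothing about $n$.

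The *record* of an agent is its id and its input. In *flooding step* 1, every agent sends its record clockwise. In each later flooding step, it forwards what it received in the previous one.

**Algorithm 2: Knowledge Sharing with a Hidden Size (for agent $a$)**

1. Perform flooding steps $1,\dots,\alpha-1$.
2. Run Size-Test.
3. Perform flooding steps $\alpha,\dots,\beta$.
4. Let $N_a$ be the first flooding step in which $a$ received its own id. Let $L_a$ be the cyclic list of records received in steps $1,\dots,N_a$. Send $L_a$ clockwise.
5. Output $q$ of the inputs in $L_a$ if all the following hold, and $\bot$ otherwise:
   - $N_a$ exists and belongs to $S$.
   - $L_a$ consists of $N_a$ records with distinct ids, and includes the record of $a$.
   - The list received in Step 4 equals $L_a$ as a cyclic list.
   - If $N_a\in T$, then $a$ raised no flag.

The algorithm takes $O(h\beta^2)$ rounds.

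**Theorem 3.4.** Under (1), Algorithm 2 is correct for $\sigma$, and for every $p$,
$$U_p\le\max\left\{\frac1k,\ \ \sigma(A)\left(|T|\,g+\frac5K\right)+\sigma(T\setminus\{\beta\})\right\}.$$

*Proof.* In an honest ring every agent obtains the true list. Flags are ignored if the size is in $A$, and by Lemma 3.2 none is raised if it is in $T$. So the algorithm is correct.

Let $a_1,\dots,a_b$ be the honest agents in clockwise order, where $b=n-1\ge\alpha-1$. Let $y_s$ be the cheater's message to $a_1$ in flooding step $s$.

Suppose that no honest agent outputs $\bot$. Then they all hold the same cyclic list, of some length $N\in S$. Agent $a_b$ first receives the records of $a_{b-1},\dots,a_1$, so the honest records are consecutive in this list. Hence $a_1$ received $y_1,\dots,y_d$ and then the records of $a_b,\dots,a_1$, where $d=N-b$. In particular, $y_{d+1}$ is the first of the cheater's messages that carries the id of $a_b$.

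Let $E$ be the event that this id appears among $y_1,\dots,y_{\alpha-1}$. These messages depend only on the cheater's own data and on the records of $a_b,\dots,a_{b-\alpha+3}$. Since $b-\alpha+3\ge2$, they do not depend on the input of $a_1$.

*Case 1: $E$ occurs.* Then $d$ and $y_1,\dots,y_d$ are determined independently of the input of $a_1$. The only possible common output other than $\bot$ is $q$ of the inputs in these records and the honest ones. By Full Knowledge it equals $p$ with probability at most $1/k$.

*Case 2: $E$ does not occur.* To win, the cheater needs $d\ge\alpha-1$. Then $N\ge2\alpha-2$, so $N\in T$ and no honest agent may have raised a flag. Also $N>n$, so the cheater loses if $n=\beta$.

Before Size-Test, the cheater has received $\alpha-1$ independent records, whose distribution does not depend on $n$. Given this view, $n$ is still distributed as $\sigma$. By Lemma 3.3, the cheater wins with probability at most $|T|g+5/K$ conditioned on $n\in A$. We bound its utility by 1 for $n\in T\setminus\{\beta\}$.

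Averaging over the two cases proves the theorem. ∎

## 4 Impossibility

The results in this section make no assumption on the shape of $\sigma$ beyond those stated. Fix an algorithm that is correct for $\sigma$, and an output $p$.

For a distribution $\nu$ on sizes, a *$\nu$-path* is a path of $n-1$ honest agents, where $n\sim\nu$ is hidden. A *controller* exchanges messages with its two ends. The path *accepts* if all its agents output $p$. Let $\mathrm{val}(\nu)$ be the supremum, over controllers, of the probability of acceptance. Thus $U_p=\mathrm{val}(\sigma)$.

**Lemma 4.1.** Suppose that one controller interacts with $m$ independent $\nu$-paths, and that its messages in each round depend only on its coins and on earlier rounds. Then all the paths accept with probability at most $\mathrm{val}(\nu)^m$.

*Proof.* The *seed* of a path consists of its length and all private data and coins of its agents. A transcript of the messages at its ends determines a conditional distribution of the seed.

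Fix a horizon $R$. For an $R$-round transcript $\theta$, let $V_R(\theta)$ be the conditional probability that the path has accepted. For $t<R$, define
$$V_t(\theta)=\sup_y\ \mathbb E\big[V_{t+1}(\theta,y,z)\mid\theta\big].$$
Here $y$ is the controller's next pair of messages and $z$ is the simultaneous pair sent by the path. By backward induction, $V_0$ is the best probability of acceptance within $R$ rounds. So $V_0\le\mathrm{val}(\nu)$.

Now fix the coins of the joint controller. Specifying the transcripts $\theta_1,\dots,\theta_m$ imposes a separate condition on each seed. The seeds therefore remain independent, each with the conditional distribution given by its own transcript. The controller's next messages $y_1,\dots,y_m$ are determined by the transcripts, so
$$\mathbb E\Big[\prod_iV_{t+1}(\theta_i,y_i,z_i)\ \Big|\ \theta_1,\dots,\theta_m\Big]=\prod_i\mathbb E\big[V_{t+1}(\theta_i,y_i,z_i)\mid\theta_i\big]\le\prod_iV_t(\theta_i).$$
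Hence all paths accept by round $R$ with probability at most $V_0^m$. Let $R\to\infty$. ∎

*Remark.* Since ids are real numbers, we take algorithms to be Borel and strategies to be universally measurable. In finite-horizon Borel models, backward induction gives universally measurable value functions, and such strategies approach their value [8, Chapters 7–8].

**Lemma 4.2.** Let $n_1,\dots,n_m$ be independent samples of $\nu$. For every integer $c\ge0$,
$$\mathrm{val}(\nu)^m\ \ge\ \frac1k\Pr[n_1+\dots+n_m+c\in S].$$

*Proof.* Arrange $m$ independent $\nu$-paths in a cycle. The controller simulates one honest agent between each two consecutive paths, and $c$ more agents in one of these places. It does not need to know the lengths of the paths. No two paths are adjacent, so its messages depend only on earlier rounds.

The result is an honest execution in a ring of size $n_1+\dots+n_m+c$. Given any lengths for which this size is in $S$, all agents output $p$ with probability $1/k$. Apply Lemma 4.1. ∎

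### 4.1 Arbitrary Priors

**Theorem 4.3.**

1. If $S$ is infinite, then every correct algorithm has $U_p=1$ for every $p$.
2. If $\sigma$ has mean at most $\mu$ and admits an equilibrium, then $\beta\le\mu\log_k\mu+O(\mu\log\log\mu)$.

*Proof.* (1) Fix $L$ with $\theta=\Pr[n\le L]>0$. For every $m$, the sum $n_1+\dots+n_m$ takes some value $s\le mL$ with probability at least $\theta^m/(mL)$. Since $S$ is infinite, $s+c\in S$ for some $c\ge0$. Lemma 4.2 gives
$$U_p\ge\theta\,(kmL)^{-1/m}.$$
Let $m\to\infty$, and then $L\to\infty$.

(2) By part 1, $\beta$ is finite. Let $m=\lfloor\beta/\mu\rfloor-1$, and assume $m\ge1$, as otherwise $\beta<2\mu$. By Markov's inequality, the sum of $m$ samples is at most $(m+1)\mu\le\beta$ with probability at least $1/(m+1)$. So it takes some value $s\le\beta$ with probability at least $1/((m+1)^2\mu)$.

Apply Lemma 4.2 with $c=\beta-s$ and $U_p\le1/k$. We get
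$$k^{m-1}\le(m+1)^2\mu .$$
This implies $m=O(\log\mu)$, and then $m\le\log_k\mu+O(\log\log\mu)$. Finally, $\beta<(m+2)\mu$. ∎

### 4.2 Gaps and Secrecy Are Both Necessary

An algorithm *begins with Wake-Up* if every agent sends its id clockwise in round 1 and then forwards ids without delay until its own returns.

**Theorem 4.4.** Let $\sigma$ have mean at most $\mu$, and consider an equilibrium for $\sigma$.

1. If $S$ is an interval, then $\beta<4\mu$.
2. If the algorithm begins with Wake-Up, then $\beta<24\mu$.

*Proof.* By Theorem 4.3, $\beta$ is finite.

(1) Here $n_1+n_2\in S$ whenever $n_1+n_2\le\beta$. Lemma 4.2 with $m=2$ and $c=0$ gives $\Pr[n_1+n_2\le\beta]\le1/k\le1/2$. Hence $2\mu\ge\mathbb E[n_1+n_2]>\beta/2$.

(2) Suppose $\beta\ge24\mu$. For $t\le4\mu$, apply Lemma 4.2 to the point mass at $3t$, with $m=2$ and $c=\beta-6t$. It shows that a path of exactly $3t-1$ agents has value at least $k^{-1/2}$.

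The cheater starts by simulating a path of $\beta$ honest agents on each side. The id that it sends clockwise in round 1 comes back in round $n$, so it then knows $n$.

If $n\le4\mu$, it regards the honest agents and the $n$ nearest simulated agents on each side as one path of $3n-1$ agents. It applies a nearly optimal controller to this path, recomputing the simulation from round 1 with the same seeds. A message from this controller cannot affect what a real agent receives before round $n+1$. So the recomputed execution agrees with all messages already exchanged with the real agents.

By Markov's inequality, $\Pr[n\le4\mu]\ge3/4$. Thus $U_p\ge\frac34k^{-1/2}>1/k$, a contradiction. ∎

## 5 How Much Is Ignorance Worth?

We now match the algorithm against the impossibility bounds. All results hold for every $q$ with the Full Knowledge property.

### 5.1 The Largest Possible Ring

**Theorem 5.1.** Fix $k\ge2$. Let $\beta_k(\mu)$ be the supremum of $\beta$ over all priors with mean at most $\mu$ that admit an equilibrium. Then, as $\mu\to\infty$,
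$$\beta_k(\mu)=\mu\log_k\mu\pm O(\mu\log\log\mu).$$

*Proof.* The upper bound is Theorem 4.3. For the lower bound, set
$$K=\lceil\log^2\mu\rceil,\qquad\alpha=\left\lfloor\frac{\mu}{1+6k/\log\mu}\right\rfloor,\qquad h=\left\lfloor\log_k\frac{\alpha-1}{K^5}\right\rfloor .$$
Let $w=k^h$, $M_j=k^j$, $\eta=5k/K$ and $\beta=\lfloor h(1-1/K)(\alpha-1)\rfloor$. Then (1) holds, and $\beta=\mu\log_k\mu-O(\mu\log\log\mu)$.

Let $\sigma$ give probability $\eta$ to $\beta$ and spread the rest uniformly on $[\alpha,\alpha+w-1]$. For large $\mu$ this prior has the form required in Section 3, with $T=\{\beta\}$. Since $h\le\log\mu$, its mean is at most
$$\alpha+w+\eta\beta\le\alpha\left(1+\frac1K+\frac{5kh}K\right)\le\mu .$$
Here $g=1/k$, and the second term in Theorem 3.4 is
$$(1-\eta)\left(\frac1k+\frac5K\right)=\frac{1-\eta^2}k\le\frac1k .$$
So Algorithm 2 is an equilibrium. ∎

### 5.2 The Value of a Digit

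The next theorem shows that the ratio $\beta/\alpha$ is governed by the number of unknown digits of $n$. This holds even when that number is constant and the ring is huge.

**Theorem 5.2.** There is an absolute constant $C$ with the following property. Fix $k\ge2$, $h\ge3$, $0<\eta\le1/(2h)$ and $\varepsilon>0$. Let $\sigma$ give probability $\eta$ to a size $\beta\ge2\alpha$ and spread the rest uniformly on $[\alpha,\alpha+k^h-1]$. For all sufficiently large $\alpha$:

1. If $\beta\le(h-\varepsilon)\alpha$, an equilibrium exists.
2. If $\beta\ge(h+C\log h)\alpha$, no equilibrium exists.

*Proof.* (1) Take $w=k^h$, $M_j=k^j$ and an integer $K\ge\max\{5k/\eta,\,2h/\varepsilon\}$. Condition (1) holds for large $\alpha$, and $g=1/k$. The second term in Theorem 3.4 is at most $(1-\eta)(1+\eta)/k\le1/k$.

(2) Let $m=h+t$ for an integer $t\ge1$, and suppose $\alpha\ge mk^h$ and $\beta\ge(m+1)\alpha$. Since $(1-\eta)^h\ge1/2$, all of $m$ independent samples avoid $\beta$ with probability at least $2^{-m/h}$. Their sum then takes one of at most $mk^h$ values, all at most $\beta$.

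If an equilibrium exists, Lemma 4.2 gives
$$k^{-m}\ge\frac{2^{-m/h}}{k\cdot mk^h},\qquad\text{that is,}\qquad k^{t-1}\le m\,2^{m/h}.$$
As $k\ge2$ and $h\ge3$, this implies $2^{2t/3}\le4(h+t)$. The inequality fails for $t=\lceil C'\log h\rceil$, where $C'$ is a large absolute constant. ∎

### 5.3 General Bulk Distributions

Uniformity is not essential. With suitable prime moduli, any distribution on the bulk with enough min-entropy serves as a key, and the outliers may be arbitrarily rare.

**Theorem 5.3.** There is an absolute constant $c>0$ with the following property. Let $\sigma$ be supported on $A\cup T$ as in Section 3. Suppose that $\sigma(T)\le1/(2k)$ and that $\sigma_0(n)\le2^{-H}$ for all $n$. If
$$\beta\le\frac{c\,\alpha H}{\log(k|T|\log\alpha)},$$
then $\sigma$ admits an equilibrium.

*Proof.* Write $L=\log(k|T|\log\alpha)$. We have $H\le\log\alpha$. Also $H\ge L/c$, because $\beta\ge\alpha$.

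Set $K=20k$. For small $c$ we have $\alpha\ge k^{1/c}\ge K^5+1$. So $w=\lfloor(\alpha-1)/K^5\rfloor$ is positive, and there are $J\le2K^5$ blocks.

Set $h=\lceil2cH/L\rceil$. Then $h\le3cH/L\le\log\alpha$ and $\beta\le h\alpha/2$, so (1) holds.

Let $\delta=1/(8k|T|\log\alpha)$. Let $\mathcal P$ be the set of the first $\lceil\delta^{-2}\log\alpha\rceil$ primes, and let $P$ be the largest of them. Then $\log P=O(L)$, so $JP^h/\delta^2=2^{O(cH)}$ with an absolute implied constant. For small $c$ this gives
$$JP^h\le\delta^22^H. \tag{2}$$

We choose $M_1,\dots,M_h\in\mathcal P$ one at a time. Given $M_1,\dots,M_{j-1}$, partition $A$ into classes $X$ according to the block and the residues modulo these primes. There are at most $JP^h$ classes. For a candidate $M_j$, let $X_r$ be the part of $X$ with residue $r$ modulo $M_j$. Then
$$\sum_B\sigma_0(B)\,g_j(B)=\sum_X\max_r\sigma_0(X_r)\le\sum_X\Big(\sum_r\sigma_0(X_r)^2\Big)^{1/2}.$$

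The difference of two distinct sizes in $A$ has at most $\log\alpha$ prime factors. So a uniformly random $M_j\in\mathcal P$ divides it with probability at most $\delta^2$, and
$$\mathbb E\sum_r\sigma_0(X_r)^2\le2^{-H}\sigma_0(X)+\delta^2\sigma_0(X)^2 .$$
By Jensen's inequality, Cauchy–Schwarz and (2),
$$\mathbb E\sum_B\sigma_0(B)\,g_j(B)\le2^{-H/2}\sum_X\sqrt{\sigma_0(X)}+\delta\le\sqrt{2^{-H}JP^h}+\delta\le2\delta .$$
Choose an $M_j$ that attains this bound.

Summing over $j$ gives $g\le2h\delta\le1/(4k|T|)$. The second term in Theorem 3.4 is therefore at most $\frac1{4k}+\frac1{4k}+\frac1{2k}=\frac1k$. ∎

## 6 Discussion

Uncertainty about $n$ has two effects. It leaves room for fake agents, and it keeps the cheater from knowing how many fake agents to create. When the possible sizes form an interval, the second effect cannot raise the largest size beyond a constant multiple of the mean. When they have gaps, it can provide a logarithmic factor, and no more. To obtain this factor, an algorithm must postpone the usual first step of counting its participants.

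Several questions remain open.

1. Theorem 5.3 shows that min-entropy in the bulk is sufficient. Is entropy also necessary? Specifically, does every prior that admits an equilibrium satisfy $\beta=O(\mu(1+H(\sigma)))$, where $H(\sigma)$ is its Shannon entropy?
2. Can the additive $O(\log h)$ gap in Theorem 5.2 be closed?
3. Our algorithm needs an oriented ring. Which other topologies allow the size to be verified while it is hidden?
4. Can the running time of $O(h\beta^2)$ rounds be reduced to nearly linear in $\beta$?
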